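\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{alg}[defi]{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Power Factorization: A short proof of recovery for peaky signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Power Factorization (SPF) reconstructs two sparse vectors from bilinear measurements. Geppert, Krahmer, and St\"oger determined a number of Gaussian measurements that suffices for it in terms of the largest entries of the two vectors. Their proof builds on the convergence theory of Lee, Wu, and Bresler. We give a short proof that uses no result of either paper: a single inequality controls the initialization, the inner iteration, and the outer iteration. The argument also lowers the fourth power of the inverse peakiness in the sample complexity to a square.
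\end{abstract}

\section{Introduction}

Bilinear inverse problems, such as blind deconvolution and self-calibration, can be written as linear problems for a rank-one matrix $uv^*$. When $u$ and $v$ are sparse, one would like to exploit both structures. Lee, Wu, and Bresler \cite{LWB} proposed \emph{Sparse Power Factorization} (SPF) for this task. They proved that it needs a near-optimal number of Gaussian measurements if each vector is dominated by one entry. Geppert, Krahmer, and St\"oger \cite{GKS} extended the guarantee to arbitrarily small peaks, and to peaks of $u$ that are spread over several entries.

The proof in \cite{GKS}, which is the only one we know of, starts from the local convergence theorem of \cite{LWB}. That theorem describes a basin of attraction by an implicitly defined critical angle. One estimates this angle from below, estimates the sine of the initial angle from above by a perturbation bound for singular vectors, and compares the two with the help of further lemmas on the estimated supports. For small peaks the comparison is delicate, since both bounds are close to one.

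In this paper we estimate the \emph{cosine} of the initial angle. This takes one line, because the spectral norm of a matrix is at least the norm of any of its columns. A single update then makes the angle small, so we need neither a critical angle nor perturbation theory. The inequality behind this estimate also yields the convergence of SPF, where a counting argument takes care of the inner loop. The only outside tools are Bernstein's inequality and the size of a net of the sphere.

Several ingredients come from earlier work. Treating alternating minimization as a perturbed power method is the approach of \cite{JNS,LWB}. The argument for the selected rows, and the idea of testing against the column where $v$ peaks, are from \cite{LWB,GKS}. The one-step estimate for Hard Thresholding Pursuit follows Foucart \cite{F}. That a number of its iterations proportional to the sparsity suffices is known from \cite{BFH}; see also \cite{LWB}. Net arguments for restricted isometries are standard \cite{CP}. For symmetric quadratic problems and other initializations, sample complexities in terms of the largest entry appear in \cite{CLY,C}.

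Section \ref{sec:alg} describes the algorithm and Section \ref{sec:prev} the theorem of \cite{GKS}. Our version is stated in Section \ref{sec:main} and proved in full in Section \ref{sec:proofs}. The appendix is not part of this proof. It shows that the probability printed in \cite{GKS} needs a correction.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and denote the standard basis vectors by $e_j$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Inner products are $\ip{X}{Y}=\operatorname{trace}(X^*Y)$. The projection onto the coordinates in $J$ is $\Pi_J$, and $x_J=\Pi_Jx$. A vector is $s$-sparse if it has at most $s$ non-zero entries. We set
\[
\|x\|_{[s]}:=\max_{|J|=s}\|x_J\|=\max\{|p^*x| : p\text{ is an $s$-sparse unit vector}\}.
\]

\section{Sparse Power Factorization: Algorithm and Initialization}\label{sec:alg}

\subsection{Problem formulation}
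Let $u\in\CC^{n_1}$ be $s_1$-sparse and $v\in\CC^{n_2}$ be $s_2$-sparse, both non-zero. We observe
\[
b=\A(uv^*)+z\in\CC^m,\qquad\text{where }\A(X)=\big(\ip{A_\ell}{X}\big)_{\ell=1}^m .
\]
The noise level is $\nu:=\|z\|/\|\A(uv^*)\|$. We call $\A$ \emph{Gaussian} if all entries of the matrices $A_\ell$ are independent with distribution $\mathcal{CN}(0,1/m)$. The matrices $F(y)$ and $G(x)$ are defined by
\[
\A(xy^*)=F(y)x=\overline{G(x)y}.
\]
We put $M:=\A^*(b)=\sum_\ell b_\ell A_\ell$, so that $F(y)^*b=My$.

\subsection{Sparse Power Factorization}
SPF updates the two factors in turn by Hard Thresholding Pursuit (HTP).

\begin{alg}[SPF, \cite{LWB}]\label{alg:spf}
Given $v_0$, compute for $t=1,2,\dots$
\[
\tilde u_t=\mathrm{HTP}\Big(F\Big(\frac{v_{t-1}}{\|v_{t-1}\|}\Big),b,s_1\Big),\qquad
u_t=\frac{\tilde u_t}{\|\tilde u_t\|},\qquad
v_t=\mathrm{HTP}\big(G(u_t),\bar b,s_2\big).
\]
The $t$th estimate is $X_t=u_tv_t^*$.
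\end{alg}

\begin{alg}[$\mathrm{HTP}(\Phi,b,s)$, \cite{F}]\label{alg:htp}
Let $w(x):=x+\Phi^*(b-\Phi x)$. Start from $x_0=0$, or from any other $s$-sparse vector. For $j=1,\dots,N$:
\begin{enumerate}
\item Let $J_j$ index the $s$ entries of $w(x_{j-1})$ of largest modulus.
\item Let $x_j$ minimize $\|b-\Phi x\|$ among the vectors supported on $J_j$.
\end{enumerate}
Return $x_N$.
\end{alg}

If $s$ equals the dimension, HTP returns a least squares solution. The least squares branches of SPF in \cite{LWB,GKS} are therefore included. The stopping rule of HTP is left open in \cite{GKS}, while \cite{LWB} works with $O(s)$ iterations. We allow any $N\ge s+1$. This also covers stopping when an iterate equals its predecessor, since such a run can be continued without change.

\subsection{Initialization}

\begin{alg}[Thresholding initialization, \cite{LWB}]\label{alg:init}\leavevmode
\begin{enumerate}
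\item Let $\rho_i$ be the $\|\cdot\|_{[s_2]}$-norm of the $i$th row of $M$, and let $\widehat J_1$ index the $s_1$ largest $\rho_i$.
\item Let $\widehat J_2$ index the $s_2$ columns of $\Pi_{\widehat J_1}M$ of largest norm.
\item Return a leading right singular vector $v_0$ of $\Pi_{\widehat J_1}M\Pi_{\widehat J_2}$, with $\|v_0\|=1$.
\end{enumerate}
\end{alg}

Ties may be broken arbitrarily throughout.

\section{Previous results}\label{sec:prev}

For $k\in[n_1]$ and $0<\xi,\mu\le1$, the signals considered in \cite{GKS} are those with
\begin{equation}\label{eq:peaky}
u\text{ $s_1$-sparse},\quad v\text{ $s_2$-sparse},\quad
\|u\|_{[k]}\ge\xi\|u\|,\quad \|v\|_\infty\ge\mu\|v\| .
\end{equation}
We abbreviate $L:=\log\big(e\max\{n_1/s_1,\,n_2/s_2\}\big)$.

\begin{thm}[{\cite[Theorem 4.1]{GKS}}]\label{thm:gks}
There are absolute constants $C_1,C_2,C_3>0$ with the following property. Let $\gamma_0=\min\{\xi^2\mu^2,\xi/\sqrt k\}$, and let $\A$ be Gaussian with $m\ge C_1\gamma_0^{-2}(s_1+s_2)L$. Then with probability at least $1-\exp(-C_2\gamma_0^2m)$, for all $u,v$ as in \eqref{eq:peaky} and all $z$ with $\nu\le C_3\gamma_0$, Algorithm \ref{alg:spf} initialized by Algorithm \ref{alg:init} satisfies
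\[
\frac{\|X_t-uv^*\|_F}{\|uv^*\|_F}\le8.3\,\nu+\varepsilon
\qquad\text{whenever } t\gtrsim\log(1/\varepsilon).
\]
In particular, the limit superior of the relative error is at most $8.3\,\nu$.
\end{thm}

We have corrected two slips, both of which enter \cite{GKS} through the form in which the restricted isometry property is quoted in its Lemma 5.2. First, the logarithm is printed without the factor $e$ that it has in \cite{LWB}. This only affects $C_1$ when some $n_i\ge2s_i$, but for $s_1=n_1$, $s_2=n_2$ it would allow $m=1$. Second, the probability is printed as $1-\exp(-C_2m)$. This is correct, and follows from the statement above, if $C_2$ may depend on $k,\xi,\mu$. With an absolute $C_2$ the assertion is false, as we prove in Proposition \ref{prop:counter}.

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
There are absolute constants $C_1,C_2>0$ with the following property. Let $k\in[n_1]$, $0<\xi,\mu\le1$, and $\gamma:=\min\{\xi\mu,\xi/\sqrt k\}$. Let $\A$ be Gaussian with
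\[
m\ge C_1\gamma^{-2}(s_1+s_2)L=C_1\max\Big\{\frac1{\xi^2\mu^2},\frac k{\xi^2}\Big\}(s_1+s_2)L .
\]
Then with probability at least $1-\exp(-C_2\gamma^2m)$, for all $u,v$ as in \eqref{eq:peaky} and all $z$ with $\nu\le\gamma/100$, Algorithm \ref{alg:spf} initialized by Algorithm \ref{alg:init} satisfies
\[
\frac{\|X_t-uv^*\|_F}{\|uv^*\|_F}\le8\nu+4^{-t}\qquad\text{for all }t\ge1 .
\]
\end{thm}

Since $\gamma\ge\gamma_0$, this contains Theorem \ref{thm:gks}. For the three signal classes discussed in \cite{GKS} it gives the following.
\begin{itemize}
\item \textbf{Peaky signals:} For $k=1$ and $\xi=\mu$, the oversampling factor is $\mu^{-4}$ instead of $\mu^{-8}$.
\item \textbf{Signals with multiple large entries:} Let $s_1=s_2=s$, $k\asymp s^{1/2}$, and $\xi\asymp1$. Then order $s^{3/2}L$ measurements suffice for $\mu\gtrsim s^{-1/4}$, whereas Theorem \ref{thm:gks} needs $\mu\gtrsim s^{-1/8}$.
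\item \textbf{Arbitrary sparse signals:} For $s_1=s_2=s$ one can always take $k=s$, $\xi=1$, and $\mu=s^{-1/2}$. This gives order $s^2L$ instead of $s^3L$, in agreement with \cite[Proposition III.2]{LWB}.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Technical tools}

We use the restricted isometry property in the following form.

\begin{defi}
The operator $\A$ is \emph{$\delta$-isometric} if
\[
|\ip{\A(X)}{\A(Y)}-\ip XY|\le\delta\|X\|_F\|Y\|_F
\]
for all $X=pq^*$ and $Y=xy^*$ such that $p,q,x,y$ are $s_1$-, $s_2$-, $2s_1$-, and $2s_2$-sparse, respectively.
\end{defi}

Randomness enters only through the next lemma, which rests on two textbook facts. The unit sphere of $\CC^d$ has a $\frac18$-net with at most $17^{2d}$ points \cite[Section 4.2]{V}. Moreover, if $Z_1,\dots,Z_m$ are i.i.d.\ with $\mathbb E\exp(|Z_1|/2)\le2$, then Bernstein's inequality \cite[Section 2.8]{V}, applied to the real and imaginary parts, gives an absolute $c>0$ with
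\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big|\frac1m\sum_\ell Z_\ell-\mathbb EZ_1\Big|>t\Big)\le4\exp(-ct^2m)\qquad(0<t\le1).
\end{equation}

\begin{lemma}\label{lem:rip}
There are absolute constants $c_1,c_2>0$ such that, for $0<\delta\le1$ and $m\ge c_1\delta^{-2}(s_1+s_2)L$, a Gaussian $\A$ is $\delta$-isometric with probability at least $1-\exp(-c_2\delta^2m)$.
\end{lemma}

\begin{proof}
The form $H(p,q,x,y)=\ip{\A(pq^*)}{\A(xy^*)}-\ip{pq^*}{xy^*}$ is real-linear in each argument. Fix four supports of the largest admissible sizes, and a $\frac18$-net in each of the four unit spheres. Moving the arguments to the nets one at a time shows that $\sup|H|\le\max_{\rm nets}|H|+\frac48\sup|H|$, where the supremum is over these spheres. So it suffices that $|H|\le\delta/2$ on the nets. Over all supports, the number of quadruples of net points is at most
\[
\binom{n_1}{s_1}^3\binom{n_2}{s_2}^3\,17^{6(s_1+s_2)}\le\exp\big(21(s_1+s_2)L\big).
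\]
For each quadruple, $H=\frac1m\sum_\ell Z_\ell-\mathbb EZ_1$, where the i.i.d.\ variables $Z_\ell$ are products of two $\mathcal{CN}(0,1)$ variables $g,g'$. As $|gg'|\le(|g|^2+|g'|^2)/2$, we have $\mathbb E\exp(|Z_1|/2)\le2$. Now apply \eqref{eq:bernstein} with $t=\delta/2$ and take a union bound.
\end{proof}

The rest of the argument is deterministic. In the next three lemmas we assume \eqref{eq:peaky} and
\begin{equation}\label{eq:standing}
\|u\|=\|v\|=1,\qquad\A\text{ is $\delta$-isometric},\qquad\delta,\nu\le\gamma/100 .
\end{equation}
For an $s_2$-sparse unit vector $y$, let $\alpha=v^*y$, and let $\sigma=\sqrt{1-|\alpha|^2}$ be the sine of the angle between $y$ and $v$. The vector $v_\perp=v-\bar\alpha y$ is $2s_2$-sparse, is orthogonal to $y$, and has norm $\sigma$. For every $x$,
\begin{equation}\label{eq:split}
uv^*-xy^*=(\alpha u-x)y^*+uv_\perp^* .
\end{equation}
This leads to the inequality on which the proof is built.

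\begin{lemma}\label{lem:key}
For every $s_2$-sparse unit vector $y$ and every $s_1$-sparse $x$, the vector $w(x)=x+F(y)^*(b-F(y)x)$ satisfies
\begin{equation}\label{eq:key}
\|w(x)-\alpha u\|_{[s_1]}\le\delta\|x-\alpha u\|+\delta\sigma+(1+\delta)\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be an $s_1$-sparse unit vector, $X=py^*$, and $Y=uv^*-xy^*$. Then $\ip XY=p^*(\alpha u-x)$ and $b-F(y)x=\A(Y)+z$. Hence
\[
p^*\big(w(x)-\alpha u\big)=\big(\ip{\A(X)}{\A(Y)}-\ip XY\big)+\ip{\A(X)}{z}.
\]
Splitting $Y$ as in \eqref{eq:split} bounds the modulus of the bracket by $\delta\|x-\alpha u\|+\delta\sigma$. The last term has modulus at most $\|\A(X)\|\cdot\nu\|\A(uv^*)\|\le(1+\delta)\nu$.
\end{proof}

\subsection{Proof of the main result}

The case $x=0$ of \eqref{eq:key} handles the initialization.

\begin{lemma}\label{lem:init}
The vector $v_0$ is $s_2$-sparse, and $|v^*v_0|\ge\mu/2$.
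\end{lemma}

\begin{proof}
Put $\eta=2(\delta+\nu)\le\gamma/25$. Since $w(0)=My$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:M}
\|My-(v^*y)u\|_{[s_1]}\le\eta\qquad\text{for all $s_2$-sparse unit vectors }y .
\end{equation}
Maximizing $|(My)_i|$ over these $y$ shows that $\big|\rho_i-|u_i|\big|\le\eta$. If $\widehat J_1$ misses an index $i$ in the support of $u$, then it contains an index $i'$ outside the support, and so $|u_i|\le\rho_i+\eta\le\rho_{i'}+\eta\le2\eta$. Therefore
\[
\beta:=\|u_{\widehat J_1}\|\ge\|u\|_{[k]}-2\eta\sqrt k\ge\xi/2 .
\]
Choose $j$ with $|v^*e_j|\ge\mu$. The matrix $B=\Pi_{\widehat J_1}M\Pi_{\widehat J_2}$ contains a longest column of $\Pi_{\widehat J_1}M$. Using \eqref{eq:M} for $y=e_j$ and for $y=v_0$, we get
\[
\beta\mu-\eta\le\|\Pi_{\widehat J_1}Me_j\|\le\|B\|=\|\Pi_{\widehat J_1}Mv_0\|\le\beta|v^*v_0|+\eta .
\]
Here the first two inequalities show that $B\ne0$. Thus $v_0$ is supported on $\widehat J_2$, which justifies the last two steps. It follows that $|v^*v_0|\ge\mu-4\eta/\xi\ge\mu/2$.
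\end{proof}

Applied to the iterates of HTP, the same inequality controls one update of SPF.

\begin{lemma}\label{lem:htp}
For every $s_2$-sparse unit vector $y$, the output $\hat x=\mathrm{HTP}(F(y),b,s_1)$ satisfies
\[
\|\hat x-\alpha u\|\le3.6\,(\delta\sigma+\nu).
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $u$, and let $\kappa=\delta\sigma+(1+\delta)\nu$. For $j\ge1$ let $a_j=\|\alpha u_{S\setminus J_j}\|$, and let $r_j=\delta\|x_j-\alpha u\|+\kappa$ be the right-hand side of \eqref{eq:key} at $x_j$.

By the normal equations, $x_j$ agrees with $w(x_j)$ on $J_j$. Hence $\|x_j-\alpha u\|\le a_j+r_j$, which gives
\begin{equation}\label{eq:ls}
\|x_j-\alpha u\|\le\frac{a_j+\kappa}{1-\delta},\qquad r_j\le\frac{\delta a_j+\kappa}{1-\delta}.
\end{equation}
The choice of $J_{j+1}$ and \eqref{eq:key} yield $\|w(x_j)_{S\setminus J_{j+1}}\|\le\|w(x_j)_{J_{j+1}\setminus S}\|\le r_j$. By \eqref{eq:key} once more, and since $\delta\le1/100$,
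\begin{equation}\label{eq:halve}
a_{j+1}\le2r_j\le\frac{2a_j+200\kappa}{99}\le\max\Big\{\frac{a_j}2,\frac{5\kappa}2\Big\}.
\end{equation}

Suppose that $a_N>5\kappa/2$. Reading \eqref{eq:halve} backwards, we find $0<a_{j+1}\le a_j/2$ for $1\le j<N$. Thus $a_j^2>\sum_{j<i\le N}a_i^2$ for all $j\in[N]$, so each set $S\setminus J_j$ contains an index that lies in none of the later ones. These are $N>s_1$ distinct elements of $S$, a contradiction.

Hence $a_N\le5\kappa/2$, and \eqref{eq:ls} gives $\|x_N-\alpha u\|\le3.5\kappa/0.99\le3.6(\delta\sigma+\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:rip} with $\delta=\gamma/100$, the operator $\A$ is $\delta$-isometric with the stated probability. This event does not depend on $u,v,z$. By homogeneity we may take $\|u\|=\|v\|=1$, so that \eqref{eq:standing} holds.

Lemmas \ref{lem:key} and \ref{lem:htp} do not use peakiness, and they apply equally to the update of $v$. Indeed, passing to the matrices $A_\ell^*$ and the data $\bar b$ exchanges $(u,s_1,F)$ with $(v,s_2,G)$ and preserves $\delta$ and $\nu$.

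Number the calls of HTP by $h=1,2,\dots$, so that call $2t-1$ returns $\tilde u_t$ and call $2t$ returns $v_t$. Let $\sigma_h$ be the sine of the angle between the $h$th output and its target $u$ or $v$, with $\sigma_0$ referring to $v_0$. Set
\[
\theta_h:=\frac{3.6\,(\delta\sigma_{h-1}+\nu)}{\sqrt{1-\sigma_{h-1}^2}} .
\]
For call $h$, Lemma \ref{lem:htp} says that $\hat x/\alpha$ lies within distance $\theta_h$ of the target. So if $\theta_h<1$, then the output is non-zero and $\sigma_h\le\theta_h$. We claim that
\begin{equation}\label{eq:induction}
\theta_h\le4\nu+5^{-h}\qquad\text{for all }h\ge1 .
\end{equation}
By Lemma \ref{lem:init} and $\delta,\nu\le\mu/100$, we have $\theta_1\le3.6\,(\mu/50)/(\mu/2)<1/5$. If \eqref{eq:induction} holds for $h$, then $\sigma_h\le\theta_h\le0.24$ and $\sqrt{1-\sigma_h^2}\ge0.96$. Therefore
\[
\theta_{h+1}\le3.75\Big(\frac{4\nu+5^{-h}}{100}+\nu\Big)\le4\nu+5^{-(h+1)},
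\]
which proves the claim. Finally, \eqref{eq:split} and Lemma \ref{lem:htp}, applied to call $2t$, give
\[
\|X_t-uv^*\|_F\le\theta_{2t}+\sigma_{2t-1}\le8\nu+6\cdot25^{-t}\le8\nu+4^{-t}.\qedhere
\]
\end{proof}

\section{Outlook}
Peakiness was used only in Lemma \ref{lem:init}. The remaining argument works for any $s_2$-sparse unit vector $v_0$ with $|v^*v_0|\ge18(\delta+\nu)$, so a better initialization would only have to achieve this weak correlation. We do not know whether the factor $\gamma^{-2}$ is optimal for Algorithm \ref{alg:init}. It would also be interesting to find a substitute for \eqref{eq:key} for structured measurements, where Lemma \ref{lem:rip} does not apply.

\appendix
\section{The exponent in the failure probability}

We show that the exponent in Theorem \ref{thm:gks} has to depend on the peakiness, already for $k=1$, $\xi=\mu$, and $z=0$. Here HTP is started at zero.

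\begin{prop}\label{prop:counter}
For all $C_1,C_2>0$ there are $\mu\in(0,1)$, dimensions with $s_1=s_2=s$ and $m\ge C_1\mu^{-8}(s_1+s_2)L$, and $s$-sparse unit vectors $u,v$ with $\|u\|_\infty=\|v\|_\infty=\mu$ for which the following holds. For Gaussian $\A$ and $z=0$, with probability greater than $\exp(-C_2m)$, we have $\|X_t-uv^*\|_F\ge1$ for all $t$.
\end{prop}

\begin{proof}
We change the distribution of $\A$ so that the peaks are hidden and SPF stays on a wrong support. Then we bound the cost of this change.

\emph{Parameters.} Fix $0<\mu\le1/2$ with $\omega:=(1-\mu^2)^{-2}-1+\mu^2<C_2$, and let $K=\max\{2C_1,128\}\mu^{-8}$. Fix $s$ so large that $\tau:=(Ks)^{-1/2}>2/(s-1)$. Then $s>4K$ and
\begin{equation}\label{eq:gap}
\mu^2/\sqrt{2s}\ge8\tau .
\end{equation}
Let $n_1=2s$, $n_2=n$, and $m=\lceil Ks\log n\rceil$, with $n\to\infty$. The condition on $m$ holds for large $n$.

Let $u$ and $v$ have first entry $\mu$, the entry $\sqrt{(1-\mu^2)/(s-1)}$ in positions $2,\dots,s$, and zeros elsewhere. Their non-zero entries lie between $1/\sqrt{2s}$ and $\mu$. Let $p$ and $q$ be their shifts to $T=\{s+1,\dots,2s\}$. Let $R$ be the matrix with entries $((1-\mu^2)(s-1))^{-1}<\tau$ on $\{2,\dots,s\}^2$ and zeros elsewhere. Since $\ip{uv^*}{R}=1$, the matrix
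\[
W:=R-uv^*+\mu pq^*
\]
is orthogonal to $uv^*$ and satisfies $\|W\|_F^2=\omega$.

\emph{Change of measure.} Let $\A_0$ be Gaussian, with law $\mathbb P$, and let $b=\A_0(uv^*)$. Let $\mathbb Q$ be the law of the operator
\[
\A(Z):=\A_0(Z)+\ip WZ\,b,
\]
which also maps $uv^*$ to $b$. Given $b$, the component of $A_\ell$ orthogonal to $uv^*$ is a Gaussian that has been shifted by $\bar b_\ell W$. The relative entropy is therefore $D(\mathbb Q\|\mathbb P)=m\|W\|_F^2\,\mathbb E\|b\|^2=\omega m$. For any event $\Omega$, the data processing inequality gives
\[
\mathbb Q(\Omega)\log\frac1{\mathbb P(\Omega)}\le\omega m+\log2 .
\]
Let $\Omega$ be the event that every $X_t$ is supported on $T\times T$, which forces $\|X_t-uv^*\|_F\ge1$. As $\omega<C_2$, it suffices to prove that $\mathbb Q(\Omega)\to1$.

\emph{A typical event.} Let $\mathcal E$ be the space of matrices supported on the first $2s$ columns. Let $V=\A_0(\mathcal E)$, with orthogonal projection $P_V$. With probability tending to one, the following statements hold.
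\begin{enumerate}
\item[(i)] On the unit ball of $\mathcal E$, the operator $\A_0$ preserves inner products up to $o(1)$.
\item[(ii)] $\max_{j>2s}\sum_{i\le2s}\|P_V\A_0(e_ie_j^*)\|^2\le\tau^2+o(1)$.
\item[(iii)] In each row of $M=\A^*(b)$, the $s$ largest entries among the columns $j>2s$ have modulus $\tau+o(1)$.
\end{enumerate}
Statement (i) is the law of large numbers, since $\dim\mathcal E=4s^2$ is fixed. For the other two, condition on the restriction of $\A_0$ to $\mathcal E$ and note that $m\tau^2\sim\log n$. Each sum in (ii), multiplied by $m$, is a sum of at most $8s^3$ independent standard exponential variables. The maximum of $n$ such sums is at most $(1+o(1))\log n$ with probability tending to one. In (iii), the variables $m|M_{ij}|^2/\|b\|^2$ are independent standard exponentials, and the $s$ largest in each row are $(1+o(1))\log n$ in probability.

\emph{Initialization.} By (i), the matrix $M=\A_0^*(b)+\|b\|^2W$ equals $R+\mu pq^*+o(1)$ on the first $2s$ columns. By (iii), $\rho_i^2=s\tau^2+o(1)$ for $i\le s$. For $i\in T$, (iii) and \eqref{eq:gap} give $\rho_i^2\ge(s+63)\tau^2-o(1)$. Hence $\widehat J_1=T$.

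The columns of $\Pi_TM$ indexed by $T$ have norm at least $8\tau-o(1)$. By (i) and (ii), all others have norm at most $\tau+o(1)$. Hence $\widehat J_2=T$ and $|q^*v_0|=1-o(1)$.

\emph{Iteration.} Let $x$ be a unit vector supported on $T$ with $|p^*x|\ge1/2$. The error terms below are uniform in $x$. Put $d=W^*x=\mu(p^*x)q$. Then $\|d\|\le1$, and $|d_j|\ge4\tau$ for $j\in T$. We have $G(x)y=\overline{\A_0(xy^*)}+(d^*y)\bar b$, and $xy^*$ is orthogonal to $uv^*$. So on the first $2s$ coordinates, (i) gives
\[
G(x)^*\bar b=d+o(1),\qquad G(x)^*G(x)=I+dd^*+o(1).
\]
The least squares solution on $T$ is thus $\hat y=d/(1+\|d\|^2)+o(1)$.

For $y\in\{0,\hat y\}$, the vector $w(y)$ formed by HTP equals $\lambda d+o(1)$ on the first $2s$ coordinates, with $\lambda\in[1/2,1]$. For $j>2s$, its $j$th entry has modulus $|\ip{\A_0(xe_j^*)}{r}|$, where $r=b-\A(xy^*)$ lies in $V$ and $\|r\|\le\|b\|$. By (ii), this is at most $\tau+o(1)$. Consequently HTP selects $T$ in every iteration and returns $\hat y$, and $|q^*\hat y|\ge\|\hat y\|/2$.

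The same computation applies to the update of the left factor, with $p$ and $q$ exchanged and with no coordinates beyond $2s$. By induction, (i)--(iii) imply $\Omega$ for large $n$.
\end{proof}

\end{document}
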